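# Lower Bounds on KMV Synopsis Size for Frequent Itemset Mining under Limited-Independence Hashing

Claude

*Autonomous unpublished manuscript*

In a multi-transaction stream, the items of one key are spread over several transactions. Wang et al. mine such streams from a k-Minimum Value (KMV) synopsis built with a pairwise independent hash function. Their synopsis size for ϵ-close mining at support θ is linear in Δ, the largest number of items per key. We show that pairwise independence cannot guarantee this size for any method that reads only the synopsis. First, at their default parameters, the standard affine hash function over $\mathbb F_2$ needs $\Omega(\Delta^8)$ keys. Second, for fixed $\theta\le 1/2$, large Δ and $\epsilon\le(2/3)^\Delta/(160\sqrt\Delta)$, the worst pairwise independent hash function needs $(4/3)^\Delta/\epsilon^2$ keys, with upper and lower bounds that match within a factor $O(\sqrt\Delta)$. Third, let $L=\Delta+\log(1/\theta)$, and assume $\epsilon\le1/8$, $\theta\le1/2$ and $\epsilon\theta\le2^{-7}$. A size of $O(L/(\epsilon^2\theta))$ suffices for all $r$-wise independent hash functions if and only if $r=\Omega(L)$. For smaller $r$, if also $\epsilon\theta\le2^{-\Delta/r}$, the required size is larger by a factor $2^{\Theta(L/r)}$.

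**Additional Key Words and Phrases:** Data stream mining, KMV synopsis, limited independence, frequent itemset mining, lower bounds

## 1 INTRODUCTION

Many streams record the actions of users, such as purchases, check-ins or posts. To mine patterns at the level of users, a sampler must keep either all or none of the transactions of each user, and it has no room to remember the users it rejected. Wang et al. [16] solve this by hashing each key and retaining the $K$ keys with the smallest hash values. Their analysis gives

$$K=O\!\left(\frac{L}{\epsilon^2\theta}\right),\qquad L=\Delta+\log(1/\theta),\tag{1}$$

for ϵ-close **frequent itemset mining (FIM)** with constant failure probability. (Their Corollary 4 omits the factor $1/\theta$ that appears in their Lemmas 2–5. We compare with the larger bound.)

The hash function must be stored and evaluated on every transaction, so its degree of independence is a real cost. It is assumed to be pairwise independent in [16, Section 3.2]. This is enough to count distinct keys [1] and to estimate the frequency of one itemset [14]. However, the proof of (1) applies Chernoff bounds to exponentially many itemsets, and pairwise independence does not supply such bounds.

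One might hope that a better analysis or a better estimator would recover (1). We show that neither can. Our lower bounds apply to every mining rule that reads only the sampled keys, their items and their hash values. Throughout, $0<\epsilon\le1/8$ and $0<\theta\le1/2$. We prove three results.

1. **A standard hash function fails.** At the default parameters of [16], $\theta=0.5\%$ and $\epsilon=0.1$, affine hashing over $\mathbb F_2$ needs more than $\binom\Delta8/32$ keys, for large Δ and sufficiently long keys (Theorem 1).

2. **The exponential base for pairwise independence is 4/3.** Let $\Delta\ge70$, $\theta\ge0.9^\Delta$ and $\epsilon\theta\le(2/3)^\Delta/(160\sqrt\Delta)$. The worst-case size is $(4/3)^\Delta/\epsilon^2$ up to factors polynomial in Δ and $1/\theta$ (Theorem 3). An exponential bound is possible only when $\epsilon\theta$ is exponentially small (Proposition 1).

3. **Independence of order $L$ is necessary and sufficient for (1)** when $\epsilon\theta\le2^{-7}$, a range that includes all settings tested in [16]. For $r$ at most a small constant times $L$, and $\epsilon\theta\le2^{-\Delta/r}$ as well, $r$-wise independence costs an extra factor $2^{\Theta(L/r)}$ (Theorem 4).

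Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 proves the bounds, Section 5 evaluates them at concrete parameters, and Section 6 lists what remains open. Supporting proofs are in the appendices.

## 2 RELATED WORK

**KMV synopses with limited independence.** KMV synopses are a standard tool for counting distinct values [1, 3]. The closest work to ours is by Thorup [14]. He shows that a pairwise independent bottom-$K$ sample estimates one subset of frequency $f$ with expected relative error $O(1/\sqrt{fK})$. A union bound over itemsets then costs a factor $2^\Delta$. We borrow his comparison with two fixed thresholds and lower the base from 2 to 4/3.

Pătraşcu and Thorup [12] prove lower bounds on the independence needed for linear probing and min-wise hashing. Chen et al. [6] give tight bounds for making the entire bottom-$K$ set nearly uniform, which is a stronger requirement than ours.

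**Sampling for frequent itemset mining.** Toivonen [15] mines from a sample and checks the minimal infrequent itemsets, a device we also use. Chakaravarthy et al. [5] prove a bound of the form (1) for independent samples. Riondato and Upfal [13] give bounds through the VC-dimension, and Liberty et al. [8] bound from below the number of bits in any itemset sketch. We know of no earlier lower bound for FIM that depends on the independence of the hash function.

**Tools.** Matoušek, Nikolov and Talwar [9] use a tensor factorization to show that Boolean subcubes in dimension $d$ have discrepancy $(2/\sqrt3)^{d+o(d)}$. Our 4/3 is the square of their constant, and Lemma 4 uses the same kind of factorization. Lemma 5 is a level-by-level form of an argument of O'Donnell and Zhao [11]. The second moment calculations behind Lemmas 6 and 7 follow the low-degree method for planted tensor problems [7].

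## 3 PROBLEM DEFINITION AND PRELIMINARIES

Table 1 lists the notation. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

Table 1. Summary of Notations

| Notation | Meaning |
|---|---|
| $\Phi(D)$, $M$ | the set of keys of stream $D$, and its size |
| $S_u$ | the basket of key $u$, i.e., the union of its transactions |
| $\Delta$ | an upper bound on the size of every basket |
| $f(X)$ | the fraction of keys whose basket contains itemset $X$ |
| $D_H$, $f_H(X)$ | the substream on a key set $H$, and the same fraction within it |
| $L$ | $\Delta+\log(1/\theta)$ |

### 3.1 Problem Definition

A family of itemsets is *correct* for $D$ if it contains every $X$ with $f(X)\ge\theta$ and no $X$ with $f(X)<(1-\epsilon)\theta$. The number of possible items is unrestricted. Our constructions use empty baskets, which can be replaced by baskets holding one dummy item.

A random function $h$ from keys to $[0,1]$ is *$r$-wise independent* if its values on any $r$ distinct keys are independent and uniform. We always take $r\ge2$.

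*Definition 1. Synopsis and Mining Rule.* The synopsis of size $K$ consists of the $K$ keys with the smallest hash values (all keys if $M\le K$), together with their hash values and baskets. A mining rule is a randomized map from synopses to families of itemsets. It may depend on all parameters and on the distribution of $h$, but it observes $D$ and $h$ only through the synopsis.

*Definition 2. Required Size.* $K_r=K_r(\Delta,\theta,\epsilon)$ is the least $K$ such that, for every $r$-wise independent $h$, some mining rule is correct with probability at least 2/3 on every stream.

The stream is fixed before $h$ is drawn. Clearly $K_{r+1}\le K_r$. Algorithm 2 of [16] is a mining rule when $M$ is estimated from the synopsis, as in their analysis.

Our upper bounds use the *counting rule*, which reports $X$ if at least a $(1-\epsilon/2)\theta$ fraction of the sampled baskets contain it. Its output is downward closed.

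**Example 1.** *Take the eight keys $u\in\mathbb F_2^3$, with $S_u=\{(1,u_1),(2,u_2),(3,u_3)\}$. Suppose that the leading binary digit of $h(u)$ is $u_1+u_2+u_3$. The synopsis of size 4 gives the exact frequency of every itemset with at most two items. Yet each sampled basket has frequency 1/4 in the synopsis and 1/8 in the stream. Our constructions provide such a misleading itemset for a large share of all outcomes of $h$.*

### 3.2 Preliminaries

We use two published facts.

**Hypercontractivity** [10, Theorems 9.21 and 9.22]. If $P$ is a polynomial of degree at most $i$ on $\{\pm1\}^M$, then under the uniform measure

$$\|P\|_q\le(q-1)^{i/2}\|P\|_2\quad(q\ge2),\qquad \|P\|_2\le e^i\|P\|_1.\tag{2}$$

**Approximate degree** [4]. For $0<\eta\le1/3$, some polynomial of degree $O(\sqrt{n\log(1/\eta)})$ is within η of the AND of $n$ bits on every input.

## 4 KMV SYNOPSIS SIZE UNDER LIMITED INDEPENDENCE

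We begin with a method for defeating all mining rules at once (Section 4.1). We then prove upper bounds (Section 4.2) and match them for pairwise independence (Section 4.3) and for higher independence (Section 4.4).

### 4.1 Drawbacks of Pairwise Independent Hashing

A mining rule cannot tell whether a bias in the synopsis comes from the hash function or from the stream. The following lemma makes this precise by exchanging their roles.

**Lemma 1.** *Let $h=(b+g)/2$, where $b$ and $g$ are independent random functions with values in $\{0,1\}$ and $(0,1)$. Let $H=\{u\in\Phi(D):b(u)=0\}$, and define $H'$ from an independent copy $b'$ of $b$. Suppose that, with probability greater than 2/3, we have $|H\cap H'|\ge K$ and no family is correct for both $D_H$ and $D_{H'}$. Then at size $K$ every mining rule errs with probability greater than 1/3 on some substream of $D$.*

*Proof.* Run the rule on $D_H$ with hash function $(b'+g)/2$, and on $D_{H'}$ with hash function $(b+g)/2$, using the same coins. In each run the hash function is distributed as $h$ and is independent of the stream.

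On the stated event, both synopses consist of the $K$ keys of $H\cap H'$ with the smallest $g$, and their hash values are $g/2$. The two outputs coincide, so one is wrong. Hence one run errs with probability greater than 1/3. Averaging fixes its stream. □

#### 4.1.1 Affine Hashing

In *affine hashing* of $w$-bit keys, the binary digits of $h(u)$ are independent, uniformly random affine functions of $u\in\mathbb F_2^w$. This hash function is 3-wise independent.

**Theorem 1.** *Let $k$ and $d$ be integers with $2^{-k}<(1-\epsilon)\theta$, $\theta\le2^{1-k}$, $k+6\le d\le w$ and $2^{d+2}\le\binom\Delta k$. Under affine hashing with $K\le2^{d-2}$, every mining rule errs with probability greater than 1/3 on some stream.*

*Proof.* Let the keys form a subspace, identified with $\mathbb F_2^d$. Choose independent uniform linear forms $\ell_1,\dots,\ell_\Delta$ on it, and put $S_u=\{(i,\ell_i(u)):i\in[\Delta]\}$. Let $b$ be the leading digit of $h$, and let $\beta,\beta'$ be the linear parts of $b,b'$ on the subspace.

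The $\binom\Delta k$ sums of $k$ of the forms are uniform and pairwise independent. By Chebyshev's inequality, one of them equals β except with probability at most $2^d/\binom\Delta k\le1/4$. Except with probability $2^{k-d}+2^{-d}$, the forms $\ell_1,\dots,\ell_k$ are linearly independent and $\beta\ne0$.

In that case there is a set $I$ of $k$ indices whose forms are linearly independent and have β in their span. Choose $I$ without looking at $\beta'$. Then $\beta'$ lies in this span with probability $2^{k-d}$. All these exceptions have total probability at most $1/4+3/64<1/3$.

Outside them, pick $u_0\in H$ and let $X=\{(i,\ell_i(u_0)):i\in I\}$. The keys containing $X$ form a coset of codimension $k$. This coset lies inside $H$ and is halved by $H'$. Therefore

$$f_H(X)=2^{1-k}\ge\theta,\qquad f_{H'}(X)=2^{-k}<(1-\epsilon)\theta,\qquad |H\cap H'|=2^{d-2}.$$

Fix the forms by averaging and apply Lemma 1. □

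The largest $d$ with $2^{d+2}\le\binom\Delta k$ has $2^{d-2}>\binom\Delta k/32$. For $\theta=0.005$ and $\epsilon=0.1$, we can take $k=8$.

#### 4.1.2 A General Criterion

Call a sign vector $\sigma\in\{\pm1\}^{\Phi(D)}$ *misleading* if some itemset $X$ satisfies

$$f(X)\le(1-2\epsilon)\theta\qquad\text{and}\qquad\sum_u(1+\sigma_u)\big(\mathbf 1[X\subseteq S_u]-\theta\big)>0.\tag{3}$$

The second condition says that $f_H(X)>\theta$ for $H=\{u:\sigma_u=1\}$.

**Lemma 2.** *Let $M\ge10^4/(\epsilon^2\theta)$. If some $r$-wise independent uniform signs are misleading with probability at least 0.45, then $K_r>M/5$.*

*Proof.* Put $b(u)=(1-\sigma_u)/2$, with independent fair bits outside $\Phi(D)$, and let $g$ be fully random. Then $(b+g)/2$ is $r$-wise independent. At least one of two independent sign vectors is misleading with probability at least $1-0.55^2=0.6975$.

Condition on the first vector, and suppose it is misleading with witness $X$. The sum

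$$\sum_{u\in H'}\big(\mathbf 1[X\subseteq S_u]-(1-\epsilon)\theta\big)$$

has mean at most $-\epsilon\theta M/2$ and variance at most $\theta M/2$. So $f_{H'}(X)<(1-\epsilon)\theta$, except with probability at most $2/(\epsilon^2\theta M)\le0.0002$. The same holds with the two vectors exchanged.

Finally, $|H\cap H'|$ has mean $M/4$ and variance $3M/16$. It is below $M/5$ with probability at most $75/M<0.001$. Lemma 1 therefore applies to every $K\le M/5$. □

### 4.2 Sufficient Synopsis Size

Let $s=\lfloor r/2\rfloor$. For a threshold $\pi\in[0,1]$ and a set $A$ of keys, define

$$\xi_u=\mathbf 1[h(u)\le\pi]-\pi,\qquad Z_X=\sum_{u:X\subseteq S_u}\xi_u,\qquad R(A)=\sum_{u_1,\dots,u_{2s}\in A}\big|\mathbb E\,\xi_{u_1}\cdots\xi_{u_{2s}}\big|.$$

The next lemma is a standard moment estimate, in the style of [2] (see Appendix A).

**Lemma 3.** *If $\mu\ge\max\{s,\pi|A|\}$, then $R(A)\le2(\pi|A|/\mu)(e\mu s)^s$.*

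A union bound over the subsets of a basket would multiply this by $2^\Delta$. We can pay less.

**Lemma 4.** *For every set $B$ of at most Δ items,*

$$\mathbb E\max_{X\subseteq B}\Big(\sum_{u\in A:\,X\subseteq S_u}\xi_u\Big)^{2s}\le(4/3)^\Delta R(A).$$

*Proof.* The vectors

$$\alpha_0=(1,0),\quad\alpha_1=(1/2,\sqrt3/2),\quad\beta_0=(1,-1/\sqrt3),\quad\beta_1=(1,1/\sqrt3)$$

satisfy $\langle\alpha_a,\beta_b\rangle=\mathbf 1[a\le b]$. Taking tensor products over $B$ gives vectors $\alpha_X,\beta_S$ for $X,S\subseteq B$, with $\langle\alpha_X,\beta_S\rangle=\mathbf 1[X\subseteq S]$, $\|\alpha_X\|=1$ and $\|\beta_S\|^2\le(4/3)^\Delta$.

An itemset lies in $s$ baskets exactly when it lies in their intersection. Hence the $s$th power of the inner sum equals $\langle\alpha_X,V\rangle$, where

$$V=\sum_{u_1,\dots,u_s\in A}\xi_{u_1}\cdots\xi_{u_s}\,\beta_{B\cap S_{u_1}\cap\dots\cap S_{u_s}}.$$

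The maximum is thus at most $\|V\|^2$. Expanding this square gives $\mathbb E\|V\|^2\le(4/3)^\Delta R(A)$. □

**Theorem 2.** *Let $0<\delta<1$. Under any $r$-wise independent hash function, the counting rule is correct with probability at least $1-\delta$ if*

$$K\ge\frac{350s}{\epsilon^2\theta}\min\left\{\left(\frac{16\Delta2^\Delta}{\theta^2\delta}\right)^{1/s},\ \frac1\theta\left(\frac{8(1+\epsilon^2\Delta)(4/3)^\Delta}{\theta\delta}\right)^{1/s}\right\}.$$

*Proof.* Assume $M>K$, since otherwise all frequencies are exact. Let $\mathcal F=\{X:f(X)\ge\theta/2\}$, and let $\mathcal B$ consist of the minimal itemsets outside $\mathcal F$. Each member of $\mathcal B$ is a member of $\mathcal F$ plus one item. Write $\bar f(X)=\max\{f(X),\theta\}$.

Consider the thresholds $\pi_-=(1-\epsilon/8)K/M$ and $\pi_+=\min\{1,(1+\epsilon/8)K/M\}$. Suppose that at both of them

$$|Z_X|\le\epsilon\bar f(X)K/8\quad(X\in\mathcal F),\qquad |Z_X|\le\theta K/8\quad(X\in\mathcal B).\tag{4}$$

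The case $X=\emptyset$ shows that the synopsis contains every key with hash value at most $\pi_-$ and none with hash value above $\pi_+$. The number of sampled baskets containing $X$ is then:

- at least $(1-\epsilon/4)\theta K$, if $f(X)\ge\theta$;
- at most $(1-3\epsilon/4)\theta K$, if $X\in\mathcal F$ and $f(X)<(1-\epsilon)\theta$;
- at most $2\theta K/3$, if $X$ contains a member of $\mathcal B$.

So the rule is correct. We bound the probability that (4) fails in two ways.

*(1) Union bound.* Apply Lemma 3 to the keys containing $X$, with $\mu=2\bar f(X)K$. By Markov's inequality and $128e<350$, the itemset $X$ violates (4) at a given threshold with probability at most

$$2\,\frac{f(X)}{\bar f(X)}\left(\frac{350s}{\epsilon^2\theta K}\right)^s.$$

Since $\sum_Xf(X)\le2^\Delta$, we have $|\mathcal F|\le2^{\Delta+1}/\theta$. Since $\sum_xf(\{x\})\le\Delta$, the ratios $f/\bar f$ sum over $\mathcal F\cup\mathcal B$ to at most $|\mathcal F|(1+\Delta/\theta)\le4\Delta2^\Delta/\theta^2$. Summing over both thresholds gives the first bound.

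*(2) Maximal inequality.* Let $Y$ be empty or a single item. Every $X\in\mathcal F$ lies in at least $\theta M/2$ baskets, so

$$\max_{X\in\mathcal F}Z_{X\cup Y}^{2s}\le\frac2{\theta M}\sum_v\max_{X\subseteq S_v}Z_{X\cup Y}^{2s}.$$

Apply Lemmas 3 and 4 to the keys containing $Y$, with $\mu=2K$. The right side has expectation at most $(4/\theta)(4/3)^\Delta f(Y)(2eKs)^s$.

Use Markov's inequality at deviation $\epsilon\theta K/8$ for $Y=\emptyset$, and at deviation $\theta K/8$ otherwise. Summing over $Y$ and both thresholds bounds the failure probability by

$$\frac8\theta(1+\epsilon^2\Delta)(4/3)^\Delta\left(\frac{350s}{\epsilon^2\theta^2K}\right)^s.$$

This gives the second bound. □

### 4.3 Optimal Base for Pairwise Independence

**Theorem 3.** *Let $\Delta\ge70$, $0.9^\Delta\le\theta\le1/2$ and $\epsilon\theta\le(2/3)^\Delta/(160\sqrt\Delta)$. Then*

$$\frac{(4/3)^\Delta}{12800\sqrt\Delta\,\epsilon^2\theta^2}\ \le\ K_3\ \le\ K_2\ \le\ \left\lceil\frac{16800\,(4/3)^\Delta}{\epsilon^2\theta^3}\right\rceil.$$

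*Proof.* The hypotheses imply $\epsilon^2\Delta\le1$, so the upper bound follows from Theorem 2. For the lower bound we construct misleading signs explicitly.

*(1) An orthogonality relation.* Let ν be the distribution on subsets of $[\Delta]$ that includes each item independently with probability 1/3. Put $G(X,S)=(-1)^{|X\setminus S|}\,2^{|X\cap S|}$. Then

$$\sum_X\nu(X)G(X,S)G(X,S')=2^{|S|}\,\mathbf 1[S=S'].\tag{5}$$

Indeed, the sum factors over items. An item contributes $2/3+4/3=2$ if it lies in both $S$ and $S'$. It contributes $2/3-2/3=0$ if it lies in exactly one, and 1 if it lies in neither. Factoring in the same way gives

$$\sum_{S\supseteq X}G(X,S)=2^\Delta,\qquad\sum_SG(X,S)=2^{\Delta-|X|}.\tag{6}$$

*(2) Parameters.* Let $k=\lfloor(\Delta+1)/3\rfloor$, which is a mode of $|X|$ under ν. Let $q=\lceil4\sqrt\Delta\rceil\le5\sqrt\Delta$. By Chebyshev's inequality, $|X|$ has mass at least 7/9 on the at most $3\sqrt\Delta$ integers within $\sqrt\Delta$ of $\Delta/3$. Hence $\nu(|X|=k)\ge1/q$.

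Put $a=(2/3)^\Delta/(16q\epsilon\theta)\ge2$, and choose an even integer $t\in[a/2,a]$. Set $m=qt^2$ and

$$M=2m3^\Delta\ \ge\ \frac{(4/3)^\Delta}{2560\sqrt\Delta\,\epsilon^2\theta^2}\ \ge\ \frac{10^4}{\epsilon^2\theta}.\tag{7}$$

*(3) The stream.* For each $S\subseteq[\Delta]$, create a class of $m2^{|S|}$ keys with basket $S$. These are the $M/2$ *core* keys. Of the other $M/2$ keys, $P$ have basket $[\Delta]$ and the rest have empty baskets.

Every $k$-subset $X$ of $[\Delta]$ has $f(X)=(2/3)^k/2+P/M$. We have $(2/3)^k\le0.9^\Delta\le\theta$ and $\epsilon\theta M\ge1$. So we can choose an integer $0\le P\le M/2$ with

$$(1-3\epsilon)\theta\le f(X)\le(1-2\epsilon)\theta.\tag{8}$$

*(4) The signs.* Draw an itemset $X$ and an amplitude $T$ as follows.

- With probability 0.95, let $X$ be a uniform $k$-set and let $T=t$. Call this the *main case*.
- For each $Y\subseteq[\Delta]$, let $(X,T)=(Y,m)$ with probability $m^{-2}\big(m\nu(Y)-0.95\,t^2\,\mathbf 1[|Y|=k]/\binom\Delta k\big)$.
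- With the remaining probability, let $(X,T)=(\emptyset,0)$.

The probabilities in the second case are nonnegative because $\nu(|X|=k)\ge1/q$. They sum to at most $1/m\le0.05$. By construction, $\mathbb E[T^2\mathbf 1[X=Y]]=m\nu(Y)$ for every $Y$.

Draw an independent uniform sign ζ, and put $\Sigma_S=\zeta TG(X,S)$. This is an even integer of absolute value at most $m2^{|S|}$, and the class size $m2^{|S|}$ is even. Independently in each class $S$, choose the signs uniformly among those with sum $\Sigma_S$. Give the non-core keys independent uniform signs.

By (5), $\mathbb E\,\Sigma_S\Sigma_{S'}=0$ for $S\ne S'$, and $\mathbb E\,\Sigma_S^2$ equals the size of class $S$. The keys within a class are exchangeable, so $\mathbb E\,\sigma_u\sigma_v=0$ for all $u\ne v$. The distribution is invariant under negating all signs, so odd moments vanish. The signs are therefore 3-wise independent and uniform.

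*(5) The signs are misleading.* Condition on the main case with $\zeta=1$, which has probability 0.475, and fix $X$. Write $w_u=\mathbf 1[X\subseteq S_u]-\theta$. By (8), $\sum_uw_u\ge-3\epsilon\theta M$. By (6) and $t\le a$,

$$\sum_{u\text{ core}}\sigma_uw_u=t\,(2^\Delta-\theta2^{\Delta-k})\ge t2^{\Delta-1}\ge4\epsilon\theta M.$$

The sum of $\sigma_uw_u$ over the other keys has mean zero and variance at most $2\theta M$. By (7), it exceeds $-\epsilon\theta M$ with probability at least 0.9998.

Thus (3) holds with probability greater than 0.45. Lemma 2 and (7) complete the proof. □

**Remark.** The constant in Lemma 4 is exact for $s=1$ and $\pi=1/2$. Take only the core keys, with $m=t^2$, $T=t$ and $X\sim\nu$. There are $t^23^\Delta$ pairwise independent signs, and in every outcome the signs of the keys containing some itemset sum to $\pm t2^\Delta$.

The requirement that $\epsilon\theta$ be exponentially small cannot be dropped (see Appendix B).

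**Proposition 1.** *For some $d=O(\sqrt{\Delta\log(1/(\epsilon\theta))})$,*

$$K_2=O\Big(\frac{\Delta}{\epsilon^2\theta^3}\sum_{i\le d}\binom\Delta i\Big).$$

*In particular, $K_2=2^{o(\Delta)}$ whenever $\log(1/(\epsilon\theta))=o(\Delta)$.*

### 4.4 Trade-off between Independence and Synopsis Size

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/8$, $\theta\le1/2$, $\epsilon\theta\le2^{-7}$ and $2\le r\le cL$. Then*

$$K_r\ge\frac{cL}{r}\cdot\frac L{\epsilon^2\theta}.\tag{9}$$

*If in addition $\epsilon\theta\le2^{-\Delta/r}$, then*

$$2^{cL/r}\,\frac L{\epsilon^2\theta}\ \le\ K_r\ \le\ 2^{CL/r}\,\frac L{\epsilon^2\theta}.\tag{10}$$

*Proof.* The upper bound follows from the first bound of Theorem 2, because $r/3\le s\le L$ and $48\Delta2^\Delta/\theta^2=2^{O(L)}$.

The lower bounds take three steps. Lemma 5 (Appendix C) turns nearly independent signs into exactly $r$-wise independent ones. Lemma 6 (Appendix D) applies it to signs biased toward a hidden itemset. Lemma 7 (Appendix E) gives two ways to hide the itemset.

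**Lemma 5.** *For a distribution φ on $\{\pm1\}^M$, let*

$$W_i=\sum_{|I|=i}\Big(\mathbb E_\varphi\prod_{u\in I}\sigma_u\Big)^2,\qquad\kappa=\sum_{i=1}^r(4er/i)^{i/2}\sqrt{W_i}.$$

*Some distribution of $r$-wise independent uniform signs is pointwise at least $\varphi/(1+\kappa)$.*

**Lemma 6.** *Let ω be a random type with a basket $S_\omega$ of at most Δ items, and let $x$ be an independent random index, both with finite range. Suppose that each value of $x$ has an itemset $X_x$ and a function $v_x(\omega)\in[-1,1]$ with*

$$\mathbb E_\omega v_x=0,\quad\Pr_\omega[X_x\subseteq S_\omega]=(1-3\epsilon)\theta,\quad\mathbb E_\omega\big[v_x\mathbf 1[X_x\subseteq S_\omega]\big]=4\epsilon\theta.\tag{11}$$

*Put $\rho=\mathbb E_\omega[v_xv_{x'}]$, where $x'$ is an independent copy of $x$. If an integer $M\ge10^4/(\epsilon^2\theta)$ satisfies*

$$\sum_{i=1}^r(30rM/i^2)^{i/2}\,(\mathbb E\rho^i)^{1/2}\le1/5,\tag{12}$$

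*then $K_r>M/5$.*

**Lemma 7.** *Let Λ be either of the following quantities. If $\Lambda\ge10^4$, then $K_r\ge r\Lambda/(6\epsilon^2\theta)$.*

*(i) $\Lambda=(n/(16r))^{j/2}/17280$, for integers $j\ge4$ and $n\ge1$ with $2jn\le\Delta$ and $\epsilon\theta\le2^{-j-3}$.*

*(ii) $\Lambda=\lfloor1/(2\theta)\rfloor^{1/r}/31200$.*

Put $\lambda=L/r\ge1/c$. Taking $c$ small makes λ as large as needed.

If $\log(1/\theta)\ge L/2$, then (ii) has $\Lambda\ge2^{\lambda/2-1}/31200$. Since $r=L/\lambda$, this gives both lower bounds.

Otherwise $\Delta\ge L/2$. For (9), use (i) with $j=4$ and $n=\lfloor\Delta/8\rfloor$, so that $\Lambda=\Omega(\lambda^2)$. For (10), use (i) with $n=64r$ and $j=\lfloor\Delta/(128r)\rfloor\ge\lambda/256-1$. Here $j+3\le\Delta/r$, so the condition on $\epsilon\theta$ holds, and $\Lambda=2^j/17280$. □

**Corollary 1.** *For $\epsilon\le1/8$, $\theta\le1/2$ and $\epsilon\theta\le2^{-7}$, we have $K_r=O(L/(\epsilon^2\theta))$ if and only if $r=\Omega(L)$.*

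*Proof.* Necessity follows from (9). Sufficiency follows from Theorem 2, applied with independence $\min\{r,\lfloor L\rfloor\}$. □

## 5 NUMERICAL STUDY

Table 2 evaluates Theorem 1 for 64-bit keys at the default parameters of [16]: $\theta=0.5\%$, $\epsilon=0.1$ and failure probability 0.1. All entries are computed from formulas. At every size up to the one in the last column, each mining rule errs with probability greater than 1/3 on some stream.

Table 2. Synopsis Sizes under Affine Hashing

| Δ | Size in [16, Corollary 4] | Size in [16, Lemma 5] | Insufficient by Theorem 1 |
|---|---|---|---|
| 41 | $1.4\times10^5$ | $2.9\times10^7$ | $2^{22}\approx4.2\times10^6$ |
| 64 | $2.0\times10^5$ | $4.2\times10^7$ | $2^{28}\approx2.7\times10^8$ |
| 100 | $2.8\times10^5$ | $6.1\times10^7$ | $2^{33}\approx8.6\times10^9$ |

The size in their Corollary 4 is already insufficient at $\Delta=41$, a value that occurs in their data sets. By $\Delta=64$, so is the larger size in their Lemma 5. These are worst-case statements. They do not contradict the experiments of [16], which use other data and a Mersenne Twister generator.

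## 6 CONCLUSIONS

Pairwise independence is enough for one itemset frequency, but it does not give a synopsis of size linear in Δ for mining all frequent itemsets. For fixed θ and sufficiently small ϵ, its cost is $(4/3)^\Delta/\epsilon^2$ within a factor $O(\sqrt\Delta)$. In the range of Corollary 1, recovering the size (1) takes independence $\Theta(\Delta+\log(1/\theta))$.

Three questions remain open. The bounds of Theorem 3 differ by a factor $O(\sqrt\Delta/\theta)$. For $r\ge4$, Theorem 2 gives the base $(4/3)^{1/\lfloor r/2\rfloor}$, and we have matched its logarithm only up to a constant factor. Finally, for fixed ϵ and θ, our lower bounds on $K_2$ are polynomial in Δ, while the upper bound is $2^{O(\sqrt\Delta\log\Delta)}$.

## APPENDICES

## A PROOF OF LEMMA 3

A term of $R(A)$ vanishes if some key occurs in it exactly once. Otherwise it has $i\le s$ distinct keys and is at most $\pi^i$. There are at most $\binom{|A|}i i^{2s}\le(e|A|)^i\,i^{2s-i}$ such terms. Using $\pi|A|\le\mu$ and $s\le\mu$,

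$$R(A)\le\frac{\pi|A|}\mu\sum_{i=1}^se^i\mu^is^{2s-i}\le\frac{\pi|A|}\mu(\mu s)^s\sum_{i=1}^se^i\le2\,\frac{\pi|A|}\mu(e\mu s)^s.\qquad\square$$

## B PROOF OF PROPOSITION 1

We show that (4) holds with probability at least 2/3. Put $\eta=\epsilon\theta/48$. Let $d$ be the degree given by Section 3.2 for Δ bits, and let $N=\sum_{i\le d}\binom\Delta i$.

For a basket $B$ and $X\subseteq B$, choose a polynomial $p_X$ of degree at most $d$ that is within η of $\mathbf 1[X\subseteq S]$ for all $S\subseteq B$. For $Y$ empty or a single item, define

$$E_{B,Y}=\max_{X\subseteq B}\Big|\sum_{u:Y\subseteq S_u}\xi_u\,p_X(S_u\cap B)\Big|.$$

The Fourier coefficients of $p_X$ have Euclidean norm at most 2, and there are at most $N$ characters of degree at most $d$. Cauchy–Schwarz and pairwise independence give $\mathbb E\,E_{B,Y}^2\le8NKf(Y)$ at either threshold.

At each threshold, $|Z_\emptyset|\le K/2$ except with probability at most $8/K$. In that case $\sum_u|\xi_u|\le2\pi M+|Z_\emptyset|\le3K$, and so

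$$|Z_{X\cup Y}|\le E_{B,Y}+\epsilon\theta K/16\qquad(X\subseteq B).$$

A violation of (4) then gives a set $Y$ with $E_{S_v,Y}>\epsilon\theta K/16$ for at least $\theta M/2$ keys $v$. Apply Markov's inequality to $\sum_Y\sum_vE_{S_v,Y}^2$, using $\sum_Yf(Y)\le1+\Delta$. The probability of this event is $O(\Delta N/(\epsilon^2\theta^3K))$. □

## C PROOF OF LEMMA 5

Let $P\ge0$ be a polynomial of degree at most $r$ with $\mathbb EP=1$ under the uniform measure. Let $P_i$ be its homogeneous part of degree $i\ge1$. Put $q=4r/i$ and $q'=q/(q-1)$. Hölder's inequality and (2) give

$$\|P_i\|_2^2=\mathbb E[PP_i]\le\|P\|_{q'}\,q^{i/2}\|P_i\|_2,\qquad\|P\|_{q'}\le\|P\|_1^{1-2/q}\|P\|_2^{2/q}\le e^{i/2}.$$

Thus $\|P_i\|_2\le(4er/i)^{i/2}$. By Cauchy–Schwarz,

$$\mathbb E_\varphi P\le1+\sum_{i=1}^r\|P_i\|_2\sqrt{W_i}\le1+\kappa.$$

So the linear functional $P\mapsto(1+\kappa)\mathbb EP-\mathbb E_\varphi P$ is nonnegative on all nonnegative polynomials of degree at most $r$. By Farkas' lemma, on polynomials of that degree it equals integration against a nonnegative measure ψ on the cube. The measure $(\varphi+\psi)/(1+\kappa)$ has the same moments as the uniform distribution in degrees $0,\dots,r$, as required. □

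## D PROOF OF LEMMA 6

Give $M$ keys independent types $\omega_u$ and the corresponding baskets. Given the types, define φ by drawing $x$ and then drawing independent signs with means $v_x(\omega_u)$.

Averaging over the types, $\mathbb EW_i=\binom Mi\mathbb E\rho^i$. Jensen's inequality, $\binom Mi\le(eM/i)^i$, $4e^2<30$ and (12) give $\mathbb E\kappa\le1/5$. Hence $\kappa\le1/2$ with probability at least 0.6.

Given $x$, the pairs $(\omega_u,\sigma_u)$ are independent. By (11) and Chebyshev's inequality, $f(X_x)>(1-2\epsilon)\theta$ has probability at most $1/(\epsilon^2\theta M)\le10^{-4}$. Each summand in (3), for $X=X_x$, has mean $\epsilon\theta$ and second moment at most $8\theta$. Their sum is therefore nonpositive with probability at most $8\cdot10^{-4}$.

By Markov's inequality, with probability at least 0.99 the types are such that φ gives mass at least 0.9 to misleading vectors. Fix types with this property and with $\kappa\le1/2$. Lemma 5 gives $r$-wise independent signs that are misleading with probability at least $0.9/1.5=0.6$. Now apply Lemma 2. □

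## E PROOF OF LEMMA 7

Take $M=\lfloor r\Lambda/(\epsilon^2\theta)\rfloor$. Then $M\ge10^4/(\epsilon^2\theta)$ and $M/5\ge r\Lambda/(6\epsilon^2\theta)$. It remains to verify (11) and (12).

*(i)* The items are the triples in $[j]\times[n]\times\{\pm1\}$. Put $\alpha=\min\{1/2,2^{j-1}\theta\}\ge\theta$ and

$$\tau=4\epsilon\theta2^j/\alpha=\max\{8\epsilon\theta2^j,\,8\epsilon\}\le1.$$

There are three kinds of types.

- With probability α, the type is a uniform list $(a_l,y_l)_{l\le j}$ of elements of $[n]\times\{\pm1\}$. Its basket contains every item except the $j$ items $(l,a_l,y_l)$.
- With probability $(1-3\epsilon)\theta-\alpha2^{-j}\in[0,1/2]$, the basket contains every item.
- Otherwise the basket is empty.

Let $x$ be uniform in $\{\pm1\}^{j\times n}$, and let $X_x=\{(l,a,-x_{la}):l\in[j],\,a\in[n]\}$. Put $v_x=\tau\prod_ly_lx_{la_l}$ on types of the first kind, and $v_x=0$ on the others. A basket of the first kind contains $X_x$ exactly when $y_l=x_{la_l}$ for all $l$, and then $v_x=\tau$. This gives (11).

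Moreover,

$$\rho=\alpha\tau^2\prod_{l=1}^j\Big(\frac1n\sum_ax_{la}x'_{la}\Big),\qquad\alpha\tau^2\le16\cdot4^j\epsilon^2\theta.$$

The $i$th moment of an average of $n$ independent uniform signs lies in $[0,(i/n)^{i/2}]$. Since $j\ge4$ and $i\le r$, the $i$th term of (12) is at most

$$\big(30rM\alpha\tau^2\,i^{j/2-2}n^{-j/2}\big)^{i/2}\le\big(480\Lambda(16r/n)^{j/2}\big)^{i/2}=6^{-i}.$$

These terms sum to at most 1/5.

*(ii)* Let $N=\lfloor1/(2\theta)\rfloor$ and $p=(1-3\epsilon)\theta$. For each $a\in[N]$ there are two types $a^+$ and $a^-$, each of probability $p$, with baskets $\{a\}$ and $\emptyset$. One further type, with an empty basket, takes the remaining probability.

Let $x$ be uniform in $[N]$, let $X_x=\{x\}$, and put $\tau=4\epsilon/(1-3\epsilon)\le6.4\epsilon<1$. Set $v_x(x^\pm)=\pm\tau$, and $v_x=0$ elsewhere. Then (11) holds, and $\rho=2p\tau^2\mathbf 1[x=x']$. Hence $\mathbb E\rho^i\le(52\epsilon^2\theta)^i/N$. Using $(r/i)^i\le\binom ri$, the sum in (12) is at most

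$$N^{-1/2}\sum_{i=1}^r(1560\Lambda)^{i/2}\binom ri\le N^{-1/2}(6240\Lambda)^{r/2}=5^{-r/2}\le\frac15.\qquad\square$$

## REFERENCES

[1] Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, D. Sivakumar, and Luca Trevisan. 2002. Counting distinct elements in a data stream. In *RANDOM*.

[2] Mihir Bellare and John Rompel. 1994. Randomness-efficient oblivious sampling. In *FOCS*.

[3] Kevin Beyer, Peter J. Haas, Berthold Reinwald, Yannis Sismanis, and Rainer Gemulla. 2007. On synopses for distinct-value estimation under multiset operations. In *SIGMOD*.

[4] Harry Buhrman, Richard Cleve, Ronald de Wolf, and Christof Zalka. 1999. Bounds for small-error and zero-error quantum algorithms. In *FOCS*.

[5] Venkatesan T. Chakaravarthy, Vinayaka Pandit, and Yogish Sabharwal. 2009. Analysis of sampling techniques for association rule mining. In *ICDT*.

[6] Xue Chen, Shengtang Huang, Xin Li, and Haoran Wang. 2026. Bounded independence for k-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157.

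[7] Dmitriy Kunisky, Alexander S. Wein, and Afonso S. Bandeira. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[8] Edo Liberty, Michael Mitzenmacher, Justin Thaler, and Jonathan Ullman. 2016. Space lower bounds for itemset frequency sketches. In *PODS*.

[9] Jiří Matoušek, Aleksandar Nikolov, and Kunal Talwar. 2020. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*. arXiv:1408.1376.

[10] Ryan O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[11] Ryan O'Donnell and Yu Zhao. 2018. On closeness to k-wise uniformity. In *RANDOM*. arXiv:1806.03569.

[12] Mihai Pătraşcu and Mikkel Thorup. 2016. On the k-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms* 12, 1.

[13] Matteo Riondato and Eli Upfal. 2014. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Transactions on Knowledge Discovery from Data* 8, 4.

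[14] Mikkel Thorup. 2013. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. In *STOC*. arXiv:1303.5479.

[15] Hannu Toivonen. 1996. Sampling large databases for association rules. In *VLDB*.

[16] Guangtao Wang, Gao Cong, Ying Zhang, Zhen Hai, and Jieping Ye. 2021. A synopsis based approach for itemset frequency estimation over massive multi-transaction stream. *ACM Transactions on Knowledge Discovery from Data* 16, 2, Article 29.
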